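# Escaping Constrained Saddle Points Privately Without a Trusted Server

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex federated learning with a public convex constraint or regularizer, under inter-silo record-level differential privacy. There are $N$ silos with $n$ records each, and the model has $d$ parameters. Lowy, Ghafelebashi and Razaviyayn showed that $\epsilon n\sqrt N\approx\sqrt d$ suffices to find a stationary point, whatever the constraint. Without constraints, the same amount of data suffices to avoid saddle points. We ask whether constraints remain free when saddles must be avoided, and show that they do not: the threshold becomes $\epsilon n\sqrt N\approx d$. We give an algorithm that attains this threshold for every convex regularizer. We prove a matching lower bound for quadratic losses on a box, which holds for arbitrarily interactive algorithms once $N$ exceeds an absolute constant. The lower bound also holds under the weaker notion of KL privacy. Under that notion, we show that a trusted server can minimize a non-convex quadratic loss over any compact convex set from $\widetilde O(\sqrt d/\epsilon)$ records.

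## 1 INTRODUCTION

In cross-silo federated learning (FL), institutions such as hospitals fit a common model without pooling their records. If patients trust only their own hospital, then everything that a hospital transmits should be differentially private (DP) with respect to each of its records. This requirement is called *inter-silo record-level DP* (ISRL-DP).

Lowy, Ghafelebashi and Razaviyayn (2023) studied ISRL-DP for losses $f^0(w,x)+f^1(w)$, with $f^0$ smooth and non-convex and $f^1$ convex and public. Their FedProx-SPIDER algorithm finds an approximate stationary point, with an error bound that does not involve $f^1$. In this sense, constraints and regularizers come at no cost in privacy.

A stationary point may be a saddle, however. When $f^1=0$, the Gaussian noise added for privacy itself moves the iterates away from saddles (Jin et al., 2021; Tao et al., 2025). Under inequality constraints, recognizing a saddle is NP-hard (Murty and Kabadi, 1987; Nouiehed et al., 2018). This says nothing about how much data is needed, since computing on privatized messages consumes no privacy budget.

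**Problem setup:** Silo $i\in[N]$ holds records $x_{i,1},\dots,x_{i,n}$, about which we assume nothing. The objective is
$$\widehat F(w)=\widehat F^0(w)+f^1(w),\qquad \widehat F^0(w)=\frac1{nN}\sum_{i,j}f^0(w,x_{i,j}),\qquad w\in\mathbb R^d .$$

**Contributions and Related Work:** We address two questions.

> **Question 1.** Is $f^1$ still free if an ISRL-DP algorithm has to avoid saddle points?
>
> **Question 2.** If not, would a trusted server remove the cost?

Our first contribution (Section 2) is an ISRL-DP algorithm that finds a second-order stationary point for every convex $f^1$. It reaches any fixed accuracy with $\epsilon n\sqrt N=\widetilde O(d)$. The earlier private second-order guarantees that we know are unconstrained (Wang et al., 2019; Ganesh et al., 2023a; Lowy et al., 2024; Tao et al., 2025).

Our second and main contribution (Section 3) answers **Question 1** negatively. If $\epsilon n\sqrt N\le d$, there are quadratic problems on a box that have a saddle of *constant* negative curvature, on which no ISRL-DP algorithm can improve. The smooth lower bounds of Arora et al. (2023) and Lowy et al. (2023) stop at $\sqrt d$, and the latter is restricted to compositional, symmetric algorithms. Ganesh et al. (2023b) have a lower bound linear in $d$, but it concerns global minimization of non-smooth losses.

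Third, we answer **Question 2** positively for quadratic losses under KL privacy, a weaker notion for which our lower bound also holds (Section 4). The corresponding question for $(\epsilon,\delta)$-DP remains open.

| Goal, at fixed accuracy | $f^1$ | Privacy | Data, up to logarithms |
|---|---|---|---|
| First-order point | any | ISRL-DP | $\epsilon n\sqrt N\approx\sqrt d$ (Lowy et al., 2023) |
| Second-order point | $0$ | ISRL-DP | $\epsilon n\sqrt N\approx\sqrt d$ (known; Appendix A) |
| Second-order point | any | ISRL-DP | $\epsilon n\sqrt N\approx d$ suffices (Theorem 2.1) |
| Improving on a saddle of a quadratic | box | ISRL-DP or ISRL-KL | $\epsilon n\sqrt N\approx d$ is necessary (Theorem 3.1) |
| Global minimum of a quadratic | any constraint | KL, trusted server | $\epsilon nN\approx\sqrt d$ suffices (Theorem 4.1) |

### 1.1 Preliminaries

**Privacy:** The silos and the server have independent private coins and interact for finitely many rounds. The *transcript* $\Pi$ consists of all messages, all shared coins and the output $w_{\rm priv}$. Two databases are *adjacent* if they differ in one record. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

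**Definition 1.** Let $P,P'$ be the laws of $\Pi$ on adjacent databases. An algorithm is *$(\epsilon,\delta)$-ISRL-DP* if $P(S)\le e^\epsilon P'(S)+\delta$ for all such pairs and all events $S$. It is *$\epsilon$-ISRL-KL-private* if $\mathrm{KL}(P\|P')\le\epsilon^2$ for all such pairs. With a trusted server, these conditions are imposed on the output alone.

**Notation and Assumptions:** We write $\|\cdot\|$ for the Euclidean norm, $C,c$ for positive absolute constants, and $\iota_{\mathcal W}$ for the convex indicator of $\mathcal W$. Let
$$\alpha=\frac{\sqrt{d\ln(1/\delta)}}{\epsilon n\sqrt N}.$$

**Assumption 1.** $f^1$ is proper, closed and convex. Its domain $\mathcal W$ has diameter $D\in(0,\infty]$. We are given $w_0\in\mathcal W$ and a public bound $\Delta\ge\widehat F(w_0)-\inf\widehat F$.

**Assumption 2.** On $\mathcal W$, every $f^0(\cdot,x)$ has $\|\nabla f^0\|\le L$ and $\|\nabla^2f^0\|_{\rm op}\le\beta$, and its Hessian is $\rho$-Lipschitz in operator norm. If $\rho=0$, then $D<\infty$.

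**Definition 2.** The *second-order slope* $\mathcal S_\rho(w)$ is the least $g\ge0$ such that
$$\widehat F(y)\ge\widehat F(w)-g\|y-w\|-\rho\|y-w\|^3\qquad\text{for all }y .$$

Letting $y\to w$ shows that $\mathcal S_\rho(w)\ge\mathrm{dist}(0,\partial\widehat F(w))$, which in turn bounds the norm of the proximal gradient mapping. For $f^1=0$, Taylor's theorem recovers the usual notion of Nesterov and Polyak (2006):

- If $\mathcal S_\rho(w)\le g$, then $\|\nabla\widehat F(w)\|\le g$ and $\nabla^2\widehat F(w)\succeq-5\sqrt{\rho g}\,I$.
- If $\|\nabla\widehat F(w)\|\le g$ and $\nabla^2\widehat F(w)\succeq-\sqrt{\rho g}\,I$, then $\mathcal S_\rho(w)\le2g$.

Avdiukhin and Yaroslavtsev (2022) use a related notion for constrained problems.

## 2 AN ALGORITHM FOR COMPOSITE LOSSES

We run a proximal cubic Newton method on private estimates of the gradient and the Hessian. Both estimates come from a variant of SPIDER (Fang et al., 2018). Its noise depends on the step length, as in Arora et al. (2023), and its resets depend on the distance traveled, as in Ganesh et al. (2023a).

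**The tracker.** Let $\varphi(w,x)$ take values in a Euclidean space, have norm at most $A$, and be $B$-Lipschitz in $w$. Let $\varphi_i$ be its average over the records of silo $i$. Given a travel budget $\Lambda$, set
$$\sigma^2=\frac{32(1+2B\Lambda/A)\ln(1/\delta)}{\epsilon^2n^2}.$$
Round $r$ is a *reset* if $r=0$, or if the iterates have traveled more than $A/B$ since the last reset.

- In a reset, silo $i$ sends $\varphi_i(w_r)+\mathcal N(0,\sigma^2A^2I)$. The server's estimate is the average message.
- Otherwise, silo $i$ sends $\varphi_i(w_r)-\varphi_i(w_{r-1})+\mathcal N(0,\sigma^2AB\|w_r-w_{r-1}\|I)$. The server adds the average message to its estimate.

**Algorithm 1: ISRL-DP FedProx-Cubic.** The inputs are $w_0$, a target $g$ and a budget $\Lambda$. For $r=0,1,\dots$:

1. Obtain $h_r$ by tracking $\nabla f^0$, with $(A,B)=(L,\beta)$.
2. Obtain $H_r$ by tracking $\nabla^2f^0$ among symmetric matrices with the Frobenius norm, with $(A,B)=(\sqrt d\beta,\sqrt d\rho)$.
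3. Let $w_{r+1}$ minimize $\langle h_r,y-w_r\rangle+\frac12(y-w_r)^\top H_r(y-w_r)+\frac\rho3\|y-w_r\|^3+f^1(y)$.
4. Stop and output $w_{r+1}$ if $\rho\|w_{r+1}-w_r\|^2\le20g$, or if the total distance traveled exceeds $\Lambda$.

**Theorem 2.1 (ISRL-DP FedProx-Cubic).** *Algorithm 1 is $(\epsilon,\delta)$-ISRL-DP. For suitable $g$ and $\Lambda$, with probability at least $1-\zeta$,*
$$\mathcal S_\rho(w_{\rm priv})=\widetilde O\left((L\beta\Delta\alpha^2)^{1/3}+L\alpha+\sqrt{\beta\Delta d}\,\alpha+\min\Big\{\frac{\beta^2d\alpha^2}\rho,\ \beta D\sqrt d\,\alpha\Big\}\right).$$
*Here $\widetilde O$ hides logarithms of the parameters and of $1/\zeta$. If $\rho=0$, one round suffices and the terms with $\Delta$ can be dropped.*

The proof is in Appendix C. The first two terms are the first-order rate of FedProx-SPIDER. The other two depend on $\sqrt d\,\alpha$, the error of releasing a full Hessian. Step 3 is NP-hard in general, as the results cited above lead one to expect.

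## 3 LOWER BOUND

Releasing $d^2$ numbers to find one direction looks wasteful. Our main theorem shows that no method is more accurate.

**Theorem 3.1 (A saddle that cannot be escaped).** *Let $N\ge C$, $d\ge C\ln(nN)$ and $L\ge\beta D$. Let $f^1=\iota_{\mathcal W}$ with $\mathcal W=[0,D/\sqrt d]^d$, and put*
$$\gamma=c\beta\min\Big\{1,\frac d{\epsilon n\sqrt N}\Big\}.$$
*There is a loss $f^0$, which is a quadratic form in $w$ and satisfies Assumption 2, with the following property. Take any algorithm that is $(\epsilon,\delta)$-ISRL-DP with $\delta(d^2+\ln(1/\delta))\le\epsilon^2$, or that is $\epsilon$-ISRL-KL-private. Then there is a database on which:*

1. *The origin is a strict saddle: some unit vector $u$ has $\widehat F(tu)\le\widehat F(0)-\gamma t^2$ for all $0\le t\le cD$.*
2. *With probability at least $0.9$, $\widehat F(w_{\rm priv})\ge\widehat F(0)+\gamma\|w_{\rm priv}\|^2$.*

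*On the event in part 2, $\mathcal S_\rho(w_{\rm priv})\gtrsim\min\{\gamma^2/\rho,\gamma D\}$ for every $\rho\ge0$, and $\widehat F(w_{\rm priv})-\min\widehat F\gtrsim\gamma D^2$.*

**Remark 3.1 (Near-Optimality).** For $d\le\epsilon n\sqrt N$, this matches the last term of Theorem 2.1 for all $\rho$ and $D$. In particular, the threshold for small constant accuracy is $\epsilon n\sqrt N=\widetilde\Theta(d)$. For quadratic losses on the box with $L=\beta D$, the optimal value of $\mathcal S_0$ is $\beta D\min\{1,d/(\epsilon n\sqrt N)\}$, up to a factor $O(\sqrt{\ln(1/\delta)})$. Parts 1 and 2 do not depend on how second-order stationarity is defined.

The proof is in Appendix D. Privacy limits the transcript to about $\epsilon^2n^2N$ nats of information on a constant-size perturbation of the Hessians. An escape direction takes only $O(d)$ bits to describe, so counting the information in the answer gives only $\sqrt d$. We must show that *finding* the answer reveals $\Omega(d^2)$ nats.

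To do so, we use the nonnegativity constraints to confine the possible descent directions to a low-dimensional cone that contains a binary code. One codeword is planted in the Hessians of a constant number of groups of silos. The signal is too weak to be seen in the spectrum, and too weak for any one group to decode. We then show that a group which reveals $o(d^2)$ nats can make very few codewords substantially more likely.

## 4 WHAT A TRUSTED SERVER CAN DO

The exponential mechanism needs about $d/\epsilon$ records to search a $d$-dimensional set. For quadratic losses, we modify it by also rewarding the von Neumann entropy of the second-moment matrix of the output distribution.

**Theorem 4.1 (Trusted server, KL privacy).** *Let $f^0(\cdot,x)$ be quadratic and satisfy Assumption 2, and let $f^1=\iota_{\mathcal W}$ for a compact convex $\mathcal W$. With a trusted server, there is an $\epsilon$-KL-private algorithm such that*
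$$\mathbb E\widehat F(w_{\rm priv})-\min\widehat F\lesssim(LD+\beta D^2)\,\frac{\sqrt{d\ln(3nN)\ln(d+2)}}{\epsilon nN}.$$

The proof is in Appendix E. For convex losses, doing without a trusted server costs a factor of about $\sqrt N$ (Lowy and Razaviyayn, 2023). Theorems 3.1 and 4.1 show that for non-convex quadratics on a box, under KL privacy and for $d\le\epsilon n\sqrt N$, it costs a factor $\widetilde\Omega(\sqrt{Nd})$.

## 5 CONCLUDING REMARKS AND OPEN QUESTIONS

Under ISRL-DP, a convex constraint is free at first order but can square the amount of data needed at second order. Three questions remain. Does Theorem 4.1 hold for $(\epsilon,\delta)$-DP? Does Theorem 3.1 hold for $N=2$? Is the term $\sqrt{\beta\Delta d}\,\alpha$ in Theorem 2.1 necessary when $\rho$ is a constant?

## References

- Arora, Bassily, González, Guzmán, Menart, Ullah (2023). Faster rates of convergence to stationary points in differentially private optimization. ICML.
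- Asi, Feldman, Nelson, Nguyen, Talwar, Zhou (2026). Complexity of differentially private selection via federated APIs. arXiv:2610.38789.
- Avdiukhin, Yaroslavtsev (2022). HOUDINI: Escaping from moderately constrained saddles. arXiv:2205.13753.
- Barnes, Chen, Özgür (2020). Fisher information under local differential privacy. arXiv:2005.10783.
- Boucheron, Lugosi, Massart (2013). *Concentration Inequalities.*
- Bun, Steinke (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC.
- Cai, Chakraborty, Vuursteen (2025). The cost of adaptation under differential privacy. arXiv:2512.14337.
- Duchi, Rogers (2019). Lower bounds for locally private estimation via communication complexity. COLT.
- Dudeja, Hsu (2022). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
- Fang, Li, Lin, Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS.
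- Feldman, Zrnic (2021). Individual privacy accounting via a Rényi filter. NeurIPS.
- Ganesh, Liu, Oh, Thakurta (2023a). Private (stochastic) non-convex optimization revisited. arXiv:2302.09699.
- Ganesh, Thakurta, Upadhyay (2023b). Universality of Langevin diffusion for private optimization. COLT.
- Jin, Netrapalli, Ge, Kakade, Jordan (2021). On nonconvex optimization for machine learning. JACM.
- Lowy, Ghafelebashi, Razaviyayn (2023). Private non-convex federated learning without a trusted server. AISTATS. arXiv:2203.06735.
- Lowy, Razaviyayn (2023). Private federated learning without a trusted server: Optimal algorithms for convex losses. ICLR.
- Lowy, Ullman, Wright (2024). How to make the gradients small privately. arXiv:2402.11173.
- McGregor, Mironov, Pitassi, Reingold, Talwar, Vadhan (2010). The limits of two-party differential privacy. FOCS.
- Mokhtari, Ozdaglar, Jadbabaie (2018). Escaping saddle points in constrained optimization. arXiv:1809.02162.
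- Murty, Kabadi (1987). Some NP-complete problems in quadratic and nonlinear programming. Math. Programming.
- Nesterov, Polyak (2006). Cubic regularization of Newton method and its global performance. Math. Programming.
- Nouiehed, Lee, Razaviyayn (2018). Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024.
- Rashtchian, Woodruff, Ye, Zhu (2021). Average-case communication complexity of statistical problems. arXiv:2107.01335.
- Tao, Zhang, Yu, Cheng, Dressler, Wang (2025). Second-order convergence in private stochastic non-convex optimization. arXiv:2505.15647.
- Vershynin (2018). *High-Dimensional Probability.*
- Wang, Chen, Xu (2019). Differentially private empirical risk minimization with non-convex loss functions. ICML.

# SUPPLEMENTARY MATERIAL

## A Further Discussion of Related Work

**Unconstrained saddles.** Jin et al. (2021) show that gradient descent with Gaussian noise of norm $\widetilde\Theta(g)$ spends half of its $\widetilde O(\beta\Delta/g^2)$ iterations at $g$-second-order stationary points. If the silos generate this noise, the method is ISRL-DP for $g=\widetilde O(\sqrt\alpha)$, taking $L,\beta,\Delta$ constant. Tao et al. (2025) give variance-reduced guarantees for heterogeneous population losses.

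**Constrained saddles.** Mokhtari et al. (2018), Nouiehed et al. (2018) and Avdiukhin and Yaroslavtsev (2022) study running time, without privacy. The idea of encoding discrete structure in a quadratic form on the orthant is classical (Murty and Kabadi, 1987). We need a version whose margin is a constant fraction of the operator norm.

**Distributed lower bounds.** McGregor et al. (2010) connected multi-party privacy to information cost. Our Lemma D.3 follows the Fisher information arguments of Barnes et al. (2020) and Cai et al. (2025). Duchi and Rogers (2019) and Asi et al. (2026) prove lower bounds for selection, where each candidate has its own independent coordinate. Here exponentially many candidates share $O(d^2)$ coordinates. Rashtchian et al. (2021) and Dudeja and Hsu (2022) prove communication bounds for other planted problems.

## B Building Blocks

Facts (F2) and (F3) are standard; see Boucheron et al. (2013) and Vershynin (2018).

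**(F1)** A Gaussian mechanism with sensitivity $s$ and variance $\sigma^2$ has zero-concentrated DP cost $s^2/(2\sigma^2)$. Adaptively chosen costs whose sum never exceeds $\epsilon^2/(8\ln(1/\delta))$ give $(\epsilon,\delta)$-DP (Bun and Steinke, 2016; Feldman and Zrnic, 2021).

**(F2)** Let $\Gamma$ be a standard Gaussian measure.

- If $\Gamma(\mathcal G)\ge\frac12$, then $\Gamma\{\mathrm{dist}(\cdot,\mathcal G)>t\}\le e^{-t^2/2}$.
- For $f>0$, we have $\mathrm{Ent}_\Gamma f\le\frac12\int\|\nabla f\|^2/f\,d\Gamma$ (log-Sobolev inequality).
- Any law $\nu$ satisfies $\|\mathbb E_\nu z\|^2\le2\,\mathrm{KL}(\nu\|\Gamma)$.
- A symmetric $m\times m$ matrix with zero diagonal and independent standard Gaussian entries above it has operator norm at most $2.5\sqrt m$, except with probability $Ce^{-cm}$.

**(F3)** Let $v$ be uniform on $\{\pm1\}^m$, let $p$ be even, and let $E$ be symmetric with zero diagonal. The Khintchine and Hanson–Wright inequalities give
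$$\|\langle v,y\rangle\|_{L^p}\le\sqrt p\,\|y\|,\qquad\|v^\top Ev\|_{L^p}\le C\big(\sqrt p\,\|E\|_F+p\|E\|_{\rm op}\big).$$
These moments are expectations of polynomials of degree at most $2p$. Both bounds therefore hold for $2p$-wise independent uniform signs.

**(F4)** Parties with independent inputs and coins remain independent given any prefix of the transcript. The conditional law of a party's input changes only when that party speaks. This is the rectangle property of protocols.

## C Proof of Theorem 2.1

**Privacy:** In either tracker, a reset has sensitivity $2A/n$ and costs $2/(\sigma n)^2$. A difference over a step of length $s$ has sensitivity $2Bs/n$ and costs $2Bs/(A\sigma^2n^2)$. Silos answer only along a path of length at most $\Lambda$, which they can check themselves, so there are at most $1+B\Lambda/A$ resets. Each tracker thus costs at most
$$\frac{2(1+2B\Lambda/A)}{\sigma^2n^2}=\frac{\epsilon^2}{16\ln(1/\delta)},$$
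and (F1) applies.

**Utility:** Take $\Lambda=\Delta/g$. Every step but the last is longer than $\sqrt{20g/\rho}$, so there are at most $R=1+\Delta\sqrt\rho/g^{3/2}$ rounds. If $\rho=0$, the algorithm stops after one round, and we take $\Lambda=0$ instead.

Between resets, a tracker's error is distributed as a Brownian motion observed at stopping times no larger than $2\sigma^2A^2/N$. We apply Lévy's maximal inequality, Gaussian norm bounds and a union bound over resets. With probability $1-\zeta$, in every round,
$$\|h_r-\nabla\widehat F^0(w_r)\|\le C\ell L\alpha\sqrt{1+\beta\Lambda/L},\qquad\|H_r-\nabla^2\widehat F^0(w_r)\|_{\rm op}\le C\ell\beta\sqrt d\,\alpha\sqrt{1+\rho\Lambda/\beta},$$
where $\ell^2=1+\ln(4R/\zeta)/d$. For $g$ of the order stated in the theorem, these errors are at most $g$ and $\max\{\sqrt{\rho g/3},g/D\}$ respectively. Hence
$$t\,\|H_r-\nabla^2\widehat F^0(w_r)\|_{\rm op}\le g+\rho t^2/12\qquad\text{for }0\le t\le D.\tag{1}$$

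Let $s=\|w_{r+1}-w_r\|$. The model in step 3 is no larger at $w_{r+1}$ than at $w_r$. Taylor's theorem and (1) therefore give
$$\widehat F(w_{r+1})-\widehat F(w_r)\le gs+\frac s2\Big(g+\frac{\rho s^2}{12}\Big)+\frac{\rho s^3}6-\frac{\rho s^3}3=\frac32gs-\frac{\rho s^3}8 .$$
If $\rho s^2>20g$, this is at most $-gs$. Such steps have total length at most $\Delta/g$, so the last step satisfies $\rho s^2\le20g$.

In the last round, let $e$ be $\widehat F^0$ minus the smooth part of the model. By (1), $\|\nabla e(y)\|\le2g+2\rho\|y-w_r\|^2$ on $\mathcal W$. Take $y\in\mathcal W$ at distance $t$ from $w_{r+1}$. Since $w_{r+1}$ minimizes the model,
$$\widehat F(y)-\widehat F(w_{r+1})\ge e(y)-e(w_{r+1})\ge-\int_0^t\big(2g+2\rho(s+t')^2\big)dt'\ge-(2g+6\rho s^2)t-\rho t^3 .$$
The last inequality uses $(s+t')^2\le3s^2+\frac32t'^2$. Thus $\mathcal S_\rho(w_{r+1})\le122g$. ∎

## D Proof of Theorem 3.1

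Let $\theta$ be a small absolute constant with $1/\theta$ an integer. Put
$$k=\lfloor\theta d/44\rfloor,\qquad m=k/\theta,\qquad\lambda=\theta^{5/6}/1000,\qquad J=\lceil C_0\theta^{-2/3}\rceil .$$
Let $p$ be the largest even integer with $2p\le\theta^{4/3}m/6$. We fix the constant $C_0$ first, then take $\theta$ small, and then take $d$ large. In particular, $p\ge\theta^{4/3}m/13$. The constants in Lemmas D.1–D.5 do not depend on $\theta$, and $o(1)$ refers to $d\to\infty$.

Let $\mathbb S$ be the space of symmetric $m\times m$ matrices with zero diagonal, with inner product $\langle a,a'\rangle=\sum_{l<l'}a_{ll'}a'_{ll'}$. Let $\Gamma$ be its standard Gaussian measure. For $v\in\{\pm1\}^m$, define
$$s_v=\frac\lambda{\sqrt m}(vv^\top-I)\in\mathbb S,\qquad\text{so that}\quad\|s_v\|^2\le\frac{\lambda^2m}2,\quad\|s_v\|_{\rm op}\le\lambda\sqrt m .$$

### D.1 A code inside the orthant

The first lemma is the usual counting argument for low-density codes.

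**Lemma D.1.** *There are maps $\phi_1,\dots,\phi_8:[m]\to[k]$, each exactly $(1/\theta)$-to-one, such that for uniform $z\in\{\pm1\}^{8\times k}$ the signs $v_l=\prod_{s=1}^8z_{s,\phi_s(l)}$ are $2p$-wise independent and uniform.*

*Proof.* Choose the maps independently and uniformly. For a set $I$ of $t$ coordinates, $1\le t\le2p$, the product $\prod_{l\in I}v_l$ has mean zero unless every $\phi_s$ takes each value an even number of times on $I$.

There are at most $t^{t/2}$ pairings of $I$. A given map is constant on all the pairs of one pairing with probability at most $(2/k)^{t/2}$. The expected number of bad sets is therefore at most
$$\sum_{t=1}^{2p}\Big(\frac{em}t\Big)^t\Big(\frac{2t}k\Big)^{4t}=\sum_{t=1}^{2p}\Big(\frac{16e\,mt^3}{k^4}\Big)^t\le\sum_{t\ge1}\Big(\frac{16e}{216}\Big)^t<1.\qquad∎$$

Let $K$ be the set of these vectors $v$, and let $\mu$ be their law. Since $z\mapsto v$ is a group homomorphism, $\mu$ is uniform on $K$. Also $2^{2p}\le|K|\le2^{8k}$.

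We extend the encoding to real inputs. For $z_s\in\mathbb R^k$, set $(A_sz_s)_l=\sqrt\theta\,z_{s,\phi_s(l)}$, so that $A_s$ is an isometry into $\mathbb R^m$. Define, coordinatewise,
$$a\star b=\tfrac12(|a+b|-|a-b|)=\mathrm{sign}(ab)\min\{|a|,|b|\}.$$
Put $y_1=A_1z_1$, $y_s=y_{s-1}\star A_sz_s$ and $\Psi(z)=y_8$. The operation $\star$ is $1$-Lipschitz in each argument, so $\Psi$ is $\sqrt8$-Lipschitz. It is also positively homogeneous. For sign arrays $z$, we have $\Psi(z/\sqrt k)=v/\sqrt m$.

Next we make the orthant compute $\Psi$. Divide the first $16k+28m\le d$ coordinates of $w$ into blocks $z^\pm\in\mathbb R^{8k}$ and $\xi_s^\pm,\chi_s^\pm\in\mathbb R^m$ for $s=2,\dots,8$. Define the linear functions
$$z=z^+-z^-,\qquad\tilde y_1=A_1z_1,\qquad\tilde y_s=\tfrac12(\xi_s^++\xi_s^--\chi_s^+-\chi_s^-),\qquad Tw=\tilde y_8,$$
and the quadratic form
$$Q(w)=\sum_{s=2}^8\Big(\|\xi_s^+-\xi_s^--\tilde y_{s-1}-A_sz_s\|^2+\|\chi_s^+-\chi_s^--\tilde y_{s-1}+A_sz_s\|^2+\langle\xi_s^+,\xi_s^-\rangle+\langle\chi_s^+,\chi_s^-\rangle\Big).$$
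Then $\|T\|_{\rm op}=1$ and $\|\nabla^2Q\|_{\rm op}\le C$.

For scalars $\xi^\pm\ge0$ and $t\in\mathbb R$, we have $\big|\xi^++\xi^--|t|\big|\le|\xi^+-\xi^--t|+2\sqrt{\xi^+\xi^-}$. For $w\ge0$, this gives $\|\tilde y_s-\tilde y_{s-1}\star A_sz_s\|\le3\sqrt{Q(w)}$. By induction on $s$,
$$\|Tw-\Psi(z)\|\le21\sqrt{Q(w)}\quad\text{and}\quad\|z\|\le\|w\|\qquad\text{for all }w\ge0.\tag{2}$$

Each $v\in K$ has an encoding $w_v\ge0$. To obtain it, scale a preimage of $v$ by $1/\sqrt k$, and fill the blocks with the positive and negative parts of $z$ and of $y_{s-1}\pm A_sz_s$. Then
$$Q(w_v)=0,\qquad Tw_v=v/\sqrt m,\qquad\|w_v\|^2=36,\qquad\|w_v\|_\infty\le2/\sqrt k .$$

Finally, let $\kappa=\lambda/200$, and for $Y\in\mathbb S$ define
$$\Phi_Y(w)=Q(w)/\theta+3\kappa\|w\|^2-(Tw)^\top Y(Tw)/\sqrt m,$$
$$U(w)=\{v\in K:\langle v,Tw\rangle^2>m\|w\|^2/200\}.$$
By (F3), for small $\theta$ and every $w$,
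$$\mu(U(w))\le(200p/m)^{p/2}\le e^{-p}.\tag{3}$$

**Lemma D.2.** *Let $v\in K$ and $Y=s_v+\varsigma G$, where $G\sim\Gamma$ and $\varsigma^2\le2/J$. With probability at least $0.98$, both of the following hold:*

*(a) $\Phi_Y(w_v)\le-\kappa\|w_v\|^2$.*

*(b) Every $w\ge0$ with $v\notin U(w)$ has $\Phi_Y(w)\ge\kappa\|w\|^2$.*

*Proof.* On the unit ball of $\mathbb R^{8k}$, the Gaussian process $\Psi(z)^\top G\Psi(z)$ vanishes at $0$ and has increments of standard deviation at most $C\|z-z'\|$. By the Sudakov–Fernique and Markov inequalities, its absolute value is uniformly at most $C\sqrt k$ with probability $0.99$.

Suppose also that $\|G\|_{\rm op}\le2.5\sqrt m$. By homogeneity and (2), every $w\ge0$ satisfies
$$\frac\varsigma{\sqrt m}\big|(Tw)^\top G(Tw)\big|\le C\varsigma\Big(\sqrt\theta\|w\|^2+\|w\|\sqrt{Q(w)}\Big)\le\frac{Q(w)}\theta+C'\varsigma\sqrt\theta\,\|w\|^2 .$$
We have $\varsigma\sqrt\theta\le\sqrt{2/C_0}\,\theta^{5/6}$. Fix $C_0$ so large that $C'\varsigma\sqrt\theta\le\kappa$. Then
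$$\Phi_Y(w)\ge2\kappa\|w\|^2-\lambda\langle v,Tw\rangle^2/m,$$
which gives (b). Also $\Phi_Y(w_v)\le144\kappa-\lambda(1-1/m)\le-36\kappa$, which is (a). ∎

### D.2 The hard databases

Let $c_1$ be a small constant, chosen after $\theta$. Set
$$b=\min\Big\{n,\frac{c_1m}{\epsilon\sqrt N}\Big\},\qquad n'=\lceil b\rceil,\qquad\tau=\frac b{n'},\qquad N'=\Big\lfloor\frac NJ\Big\rfloor,\qquad\omega=\frac{bJN'}{nN}.$$
We assume $N\ge4J$, so that $b/(2n)\le\omega\le1$. The records lie in $\mathbb S$ and are drawn as follows.

1. Draw $v\sim\mu$. Given $v$, draw $a_1,\dots,a_J$ independently from $\mathcal N(s_v,I)$.
2. Form $J$ groups of $N'$ silos. Each silo in group $i$ receives $n'$ records $\tau a_i+Z$, with an independent $Z\sim\Gamma$ for each record.
3. Set all remaining records to $0$.

Write $[x]=x$ if $\|x\|_{\rm op}\le6\sqrt m$, and $[x]=0$ otherwise. The loss is
$$f^0(w,x)=c_2\beta\Big(\omega Q(w)/\theta+3\omega\kappa\|w\|^2-(Tw)^\top[x]\,Tw/\sqrt m\Big).$$
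For a small constant $c_2$, it is $\beta$-smooth, and hence $\beta D$-Lipschitz on $\mathcal W$.

Since $d\ge C\ln(nN)$, (F2) shows that with probability $0.99$ every record has $[x]=x$. On this event,
$$\widehat F^0=c_2\beta\omega\,\Phi_Y,\tag{4}$$
where $\omega Y$ is the average record. Given $v$, we have $Y\sim\mathcal N(s_v,\varsigma^2I)$ with $\varsigma^2=J^{-1}\big(1+1/(\tau^2n'N')\big)$. If $b\ge1$, then $\tau\ge\frac12$ and $N'\ge4$. If $b<1$, then $\tau^2N'\ge c_1^2m^2/(2J)\ge1$. In both cases $\varsigma^2\le2/J$.

### D.3 Privacy bounds information

**Lemma D.3.** *Under either privacy hypothesis of Theorem 3.1, $I(a_1,\dots,a_J;\Pi\mid v)\le Cb^2N\epsilon^2$.*

*Proof.* Fix $a=(a_1,\dots,a_J)$. We first show that the noise $Z$ in any one record satisfies
$$\mathbb E\big\|\mathbb E[Z\mid\Pi]\big\|^2\le C\epsilon^2.\tag{5}$$
Under KL privacy, convexity gives $I(Z;\Pi)\le\epsilon^2$, and (5) follows from (F2).

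Under DP, put $\tilde Z=Z\mathbf 1\{\|Z\|\le r\}$, where $r^2=C(d^2+\ln(1/\delta))$ is chosen so that $\mathbb E\|Z-\tilde Z\|^2\le\delta$. Let $M(\Pi)=\mathbb E[\tilde Z\mid\Pi]$, and let $\Pi'$ be a copy of $\Pi$ independent of $Z$. Given $Z$, the laws of $\Pi$ and $\Pi'$ are $(\epsilon,\delta)$-indistinguishable. Apply this to the positive and negative parts of $\langle M(\cdot),\tilde Z\rangle$, which are at most $r^2$:
$$\mathbb E\|M\|^2=\mathbb E\langle M(\Pi),\tilde Z\rangle\le\mathbb E\langle M(\Pi'),\tilde Z\rangle+2\epsilon\,\mathbb E|\langle M(\Pi'),\tilde Z\rangle|+2\delta r^2\le2\epsilon\sqrt{\mathbb E\|M\|^2}+2\delta r^2 .$$
The last step holds because $\tilde Z$ is centered, with covariance at most $I$. Hence $\mathbb E\|M\|^2\le4\epsilon^2+4\delta r^2$, and (5) follows.

For a silo $s$, let $S_s$ be the sum of its $n'$ noise matrices, and let $M_s=\mathbb E[S_s\mid\Pi]$. By (5), $\mathbb E\|M_s\|^2\le Cn'^2\epsilon^2$. By (F4), $\mathbb E\langle M_s,M_{s'}\rangle=\mathbb E\langle S_s,S_{s'}\rangle=0$ for $s\ne s'$.

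The gradient in $a_i$ of the log-likelihood of $\Pi$ equals $\tau\sum_{s\in\text{group }i}M_s$. So, for every $a$, the Fisher information of $\Pi$ has trace at most $C\tau^2n'^2N\epsilon^2=Cb^2N\epsilon^2$. Given $v$, the vector $a$ is a shifted standard Gaussian. Apply the log-Sobolev inequality to the likelihood of each transcript, as a function of $a$, and integrate over transcripts. ∎

We choose $c_1$ so that this bound is at most $pm/100$.

### D.4 Little information leaves the codeword hidden

Let $\mathcal L_v(a)=\exp(\langle a,s_v\rangle-\|s_v\|^2/2)$ be the density of $\mathcal N(s_v,I)$ relative to $\Gamma$. Put
$$h=\frac p{8J},\qquad\mathcal C=\big\{a\in\mathbb S:\ \|a\|_{\rm op}\le3\sqrt m,\ \ \langle a,s_v\rangle\le p/16\text{ for all }v\in K\big\}.$$
On $\mathcal C$, every $\mathcal L_v$ is at most $e^{p/16}$. Our parameters satisfy $\lambda^2m/2+4\lambda\sqrt{mk/2}\le p/16$. By (F2) and a union bound over $K$, the set $\mathcal C$ has probability $1-o(1)$ under $\Gamma$ and under each $\mathcal N(s_v,I)$.

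The next lemma is the source of the quadratic dependence on $d$.

**Lemma D.4.** *Let $B\subseteq K$ have $\mu(B)\ge e^{-p/2}$, and let $\mathcal L_B$ be the average of $\mathcal L_v$ over $v\in B$. Then the set $\mathrm{Bad}(B)=\{a\in\mathcal C:\mathcal L_B(a)>e^h/2\}$ has $\Gamma$-measure at most $e^{-2pm}$.*

*Proof.* Since $\int\mathcal L_B\,d\Gamma=1$, the set $\mathcal G=\{a'\in\mathcal C:\mathcal L_B(a')\le4\}$ has measure at least $\frac12$. By (F2), it suffices to show that no $a\in\mathcal C$ within distance $2\sqrt{pm}$ of some $a'\in\mathcal G$ is bad.

The matrix $E=a-a'$ has $\|E\|_F\le3\sqrt{pm}$ and $\|E\|_{\rm op}\le6\sqrt m$. Also $\langle E,s_v\rangle=\lambda v^\top Ev/(2\sqrt m)$. By (F3) and Markov's inequality,
$$\mu\{v:\langle E,s_v\rangle>C\lambda p\}\le e^{-p}.$$
On this exceptional set we use $\mathcal L_v(a)\le e^{p/16}$. Elsewhere we use $\mathcal L_v(a)=\mathcal L_v(a')e^{\langle E,s_v\rangle}$. This gives
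$$\mathcal L_B(a)\le4e^{C\lambda p}+e^{p/16-p+p/2}\le5e^{C\lambda p}.$$
Since $J\lambda=O(\theta^{1/6})$, for small $\theta$ we have $C\lambda p\le h/2$. For large $d$, it follows that $\mathcal L_B(a)\le e^h/2$. ∎

**Lemma D.5.** *If $I(a_1,\dots,a_J;\Pi\mid v)\le pm/100$, then $\mathbb P(v\in U(w_{\rm priv}))\le0.04+o(1)$.*

*Proof.* Regard each group as one player, and let player 1 also act for the server and the leftover silos. Order the messages so that one player speaks at a time. Let $\mathcal F_t$ be generated by the first $t$ messages, and let $t_*$ be the final time.

Let $\mathbb P_0$ be the law under which the $a_i$ are drawn independently from $\Gamma$. Let $q_{i,t}$ be the $\mathbb P_0$-conditional density of $a_i$ given $\mathcal F_t$, relative to $\Gamma$. By (F4) and Bayes' rule, the law of the first $t$ messages given $a$ has density $\prod_iq_{i,t}(a_i)$ relative to their law under $\mathbb P_0$.

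Call player $i$ *alive at time $t$* if $a_i\in\mathcal C$ and $q_{i,t'}(a_i)\le e^{pm}$ for all $t'\le t$.

**Step 1: under $\mathbb P$, the players usually stay alive.** Given $(v,a)$, the process $1/q_{i,t}(a_i)$ is a nonnegative supermartingale. Indeed, it is the likelihood ratio between the transcript with $a_i$ resampled from $\Gamma$ and the true transcript. So once $q_{i,t}(a_i)$ exceeds $e^{pm}$, it ends above $e^{pm}/2$ with conditional probability at least $\frac12$.

Put $\ell_i=\int q_{i,t_*}\mathcal L_v\,d\Gamma$ and $X_i=\ln(q_{i,t_*}(a_i)/\ell_i)$. Given $(v,\Pi)$, the $a_i$ are independent, with densities $q_{i,t_*}\mathcal L_v/\ell_i$. Therefore
$$\sum_i\mathbb EX_i=I(a;\Pi\mid v),\qquad\mathbb Ee^{-X_i}\le1,\qquad\mathbb E[\ell_i/\mathcal L_v(a_i)]=1 .$$
The second relation gives $\mathbb E(X_i)_+\le\mathbb EX_i+1$. The third gives $\mathbb P(a_i\in\mathcal C,\ \ell_i>e^p)=o(1)$. If $\ell_i\le e^p$ and $q_{i,t_*}(a_i)>e^{pm}/2$, then $X_i>pm/2$. By Markov's inequality,
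$$\mathbb P(\text{some player is not alive at }t_*)\le2\cdot\frac{pm/100+J}{pm/2}+o(1)=0.04+o(1).\tag{6}$$

**Step 2: under $\mathbb P_0$, a living player promotes few codewords.** For $v\in K$, define
$$\ell_{i,t}(v)=\mathbb E_0\big[\mathcal L_v(a_i)\mathbf 1\{i\text{ alive at }t\}\mid\mathcal F_t\big].$$
This process is at most $1$ initially, never exceeds $e^{p/16}$, and changes only when player $i$ speaks. Let $V_i$ be the set of $v$ for which it exceeds $e^h$ at some time. We claim that
$$\mathbb E_0\,\mu(V_i)\le6e^{p/16-p/2}.\tag{7}$$

Fix $i$. For $v\in V_i$, let $t_v$ be the first time at which $\ell_{i,t}(v)>e^h$. Conditioning at $t_v$ gives
$$e^h\,\mathbb E_0\mu(V_i)\le\mathbb E_0\sum_{v\in V_i}\mu(v)\mathcal L_v(a_i)\mathbf 1\{i\text{ alive at }t_v\}.\tag{8}$$
List $V_i$ in order of $t_v$, breaking ties by a fixed rule. Cut the list into consecutive batches of $\lceil e^{-p/2}|K|\rceil$ codewords, the last possibly incomplete. Each batch has measure at most $2e^{-p/2}$.

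The completion time of each batch is a stopping time, and the batch $B$ is known at that time. By Lemma D.4, the conditional probability that player $i$ is then alive with $a_i\in\mathrm{Bad}(B)$ is at most $e^{pm}e^{-2pm}$. We split the right side of (8) into three parts.

- Batches completed while $i$ is alive, with $a_i\notin\mathrm{Bad}(B)$, contribute at most $\frac12e^h\,\mathbb E_0\mu(V_i)$.
- Batches completed while $i$ is alive, with $a_i\in\mathrm{Bad}(B)$, contribute at most $e^{p/16}e^{-pm}$ in total.
- Of the remaining batches, only the first can contribute. It is either the last batch, or it is completed after $i$ has ceased to be alive. It contributes at most $2e^{p/16-p/2}$.

Rearranging proves (7).

**Step 3: change of measure.** By (F4), for every $v\in K$ and $\mathcal E\in\mathcal F_t$,
$$\mathbb P(\mathcal E,\text{ all alive at }t\mid v)=\mathbb E_0\Big[\mathbf 1_{\mathcal E}\prod_i\ell_{i,t}(v)\Big].$$
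On the event $v\notin\bigcup_iV_i$, we use this identity at $t_*$, where the product is at most $e^{Jh}=e^{p/8}$. On the complementary event, we use it at the first time that any factor exceeds $e^h$. Only one factor changes at a time, so the product is then at most $e^{p/8+p/16}$. Players alive at $t_*$ are also alive at that earlier time.

Averaging over $v\sim\mu$ and applying (3) and (7), we obtain
$$\mathbb P(v\in U(w_{\rm priv}),\text{ all alive at }t_*)\le e^{p/8}e^{-p}+e^{3p/16}\sum_i\mathbb E_0\mu(V_i)\le e^{-7p/8}+6Je^{-p/4}=o(1).$$
Together with (6), this proves the lemma. ∎

### D.5 Completing the proof

By Lemmas D.2, D.3 and D.5, the following hold together with probability more than $0.9$: equation (4), both conclusions of Lemma D.2, and $v\notin U(w_{\rm priv})$. By averaging, we can fix $v$ and a database for which (4) and those conclusions hold, and for which $v\notin U(w_{\rm priv})$ has probability at least $0.9$ over the algorithm's coins.

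Since $\omega\ge b/(2n)$ and $m\ge d/45$, we have $c_2\beta\omega\kappa\ge\gamma$ for a suitable $c$. Lemma D.2(b) now gives part 2. Lemma D.2(a) gives part 1 with $u=w_v/6$, because $tu\in\mathcal W$ for $t\le3D\sqrt{k/d}$. The bound on the excess risk is immediate.

For the slope, write $w=w_{\rm priv}$, which we may assume lies in $\mathcal W$. Let $r=\min\{cD,\gamma/(16\rho)\}$.

- If $\|w\|\le r$, take $y=ru$ in Definition 2. Then $\widehat F(w)-\widehat F(y)\ge\gamma r^2$ and $\|y-w\|\le2r$. Hence $\mathcal S_\rho(w)\ge\gamma r/2-4\rho r^2\ge\gamma r/4$.
- If $\|w\|>r$, take $y=(1-t)w$ and let $t\downarrow0$. This gives $\mathcal S_\rho(w)\ge2\widehat F(w)/\|w\|\ge2\gamma r$. ∎

## E Proof of Theorem 4.1

Translate so that $0\in\mathcal W$, and subtract $f^0(0,x)$ from each loss. Put $u_w=(w/D,1)/\sqrt2$ and
$$M_w=\mathrm{diag}\big(u_wu_w^\top,\ 1-\|u_w\|^2\big).$$
This is a positive semidefinite matrix of size $d+2$ and trace one. Each loss has the form $f^0(w,x)=\mathrm{tr}(A_xM_w)$, with $\|A_x\|_{\rm op}\le G:=LD+\beta D^2$.

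Fix a $D/(nN)$-net of $\mathcal W$ with at most $(3nN)^d$ points. For a distribution $\pi$ on the net, write $M_\pi=\mathbb E_\pi M_w$. Let $\mathsf H$ denote Shannon entropy and let $\mathsf S(M)=-\mathrm{tr}(M\ln M)$. The server samples $w_{\rm priv}$ from the minimizer of
$$\Omega(\pi)=\mathbb E_\pi\widehat F^0(w)-\tau_1\mathsf S(M_\pi)-\tau_2\mathsf H(\pi),$$
where
$$\tau_1=\frac\nu{\ln(d+2)},\qquad\tau_2=\frac\nu{d\ln(3nN)},\qquad\nu=\frac{G\sqrt{d\ln(3nN)\ln(d+2)}}{\epsilon nN}.$$

**Privacy:** Let $\pi,\pi'$ be the minimizers on adjacent databases, and let $t$ be the trace norm of $M_\pi-M_{\pi'}$. The Bregman divergence of $-\mathsf H$ is the KL divergence. That of $-\mathsf S$ is the quantum relative entropy, which is at least $t^2/2$ by the quantum Pinsker inequality. Optimality of $\pi$ therefore gives
$$\Omega(\pi')-\Omega(\pi)\ge\tau_1t^2/2+\tau_2\,\mathrm{KL}(\pi'\|\pi).$$
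Add the corresponding inequality for the other database. The two objectives differ by a linear function of $M_\pi$, whose matrix has operator norm at most $2G/(nN)$. Hence
$$\tau_2\big(\mathrm{KL}(\pi\|\pi')+\mathrm{KL}(\pi'\|\pi)\big)\le\frac{2Gt}{nN}-\tau_1t^2\le\frac{G^2}{\tau_1n^2N^2}=\tau_2\epsilon^2 .$$

**Utility:** Each of $\tau_1\mathsf S$ and $\tau_2\mathsf H$ lies in $[0,\nu]$. Comparing $\pi$ with the point mass at the best point of the net gives
$$\mathbb E\widehat F(w_{\rm priv})-\min\widehat F\le2\nu+\frac{LD}{nN}\le3\nu.\qquad∎$$
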